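# The Optimal Stiff Accuracy of Splitting Methods and Dynamic Iteration: A Sampled Feedback Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods integrate a differential equation by solving for one part of the right hand side at a time. On stiff problems they often lose accuracy, and much work has gone into removing this order reduction. We show that, for general dissipative problems, it cannot be removed. Following the multi-rate feedback model that Zhang, Hong and Elia proposed for distributed optimization, we regard a splitting method as a set of local loops tied together by a sampled consensus loop. For two operators, the smallest worst-case error after $n$ exchanges is $(1+o(1))\zeta T/n$, where $T$ is the horizon and $\zeta$ bounds the imbalance of the two forces. Temporal smoothness does not improve the order, even for symmetric linear problems. Hence the optimal B-convergence order of splitting is exactly one. The sharp constant is attained by a new parameter-free dynamic iteration, which applies to nonlinear problems on any connected network.

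## 1 Introduction

Many evolution equations are sums of parts that are easy to solve separately and hard to solve together. We consider

$$\dot x(t)=-\frac1N\sum_{i=1}^N F_i(t,x(t)),\qquad x(0)=x_0,\qquad t\in[0,T],\tag{1}$$

where each $F_i$ is monotone and may be arbitrarily stiff. The solver for $F_i$ is called agent $i$.

When the whole sum is treated implicitly, stiffness does not limit the order. The $s$-stage Radau IIA method has error $O(h^s)$, with a constant that depends on time derivatives of the solution but not on the stiffness. This property is called B-convergence [2, Sec. IV.15]. For methods that treat the $F_i$ separately, the earlier work falls into three groups.

a) The first group concerns classical order. Products of flows with positive coefficients have order at most two [3]. Negative weights give arbitrary order on suitable classes of parabolic problems [4].

b) The second group seeks error bounds that are independent of the stiffness. Hundsdorfer and Verwer [5] obtained a first-order bound for the Peaceman–Rachford method on nonlinear dissipative problems. Second order is known under additional conditions on products of the operators [6], and boundary corrections restore the order for particular equations [7, 8]. Sarshar, Roberts and Sandu [9] designed split methods of high stage order, which is the standard remedy for unsplit methods. These keep their order in experiments, but their stability matrix can have a defective unit eigenvalue when all parts become infinitely stiff [9, Remark 6].

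c) The third group is dynamic iteration, or waveform relaxation, in which the agents repeatedly exchange whole trajectories. The classical bound has the form $(LT)^n/n!$ for a Lipschitz constant $L$, so it says nothing until $n$ exceeds $LT$. For linear dissipative systems, an iteration of Lions–Mercier type converges even with unbounded operators [10].

To our knowledge, two basic questions have remained open. First, is any splitting method B-convergent of order higher than one? Second, what is the best stiffness-independent rate of dynamic iteration?

### 1.1 Contribution of This Work

We answer both questions using the viewpoint of Zhang, Hong and Elia [1]. They describe a distributed optimization algorithm by a local computation feedback loop (LCFL) and a global consensus feedback loop (GCFL), each sampled at its own rate, and they analyze all sampling patterns through an energy function. We apply this description to integrators. Splitting methods and dynamic iteration then become sampling patterns of one system, and the resource that limits accuracy is the number $n$ of times the GCFL is sampled.

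**1) An optimal dynamic iteration.** On a network with spectral gap $\gamma$, its error at every time $t$ is at most $\sqrt{2/\gamma}\,\zeta t/(n+1)$. It needs no temporal smoothness and no tuning, and the bound is unchanged when the local loops are discretized (Theorems 1 and 2).

**2) A matching lower bound.** Every decoupled method has error $\Omega(1/n)$, even for symmetric linear problems with any prescribed number of bounded time derivatives (Theorem 4). For two agents, and on every hypercube, the constant in 1) is asymptotically exact. Order one is also attained by a time-stepping scheme (Theorem 3).

**3) A barrier in dimension two.** For A-stable methods with a fixed step, order one cannot be exceeded even on $2\times2$ problems in which *all* time derivatives are bounded by one (Theorem 5).

Several ingredients come from earlier work. Our consensus loop exchanges wave variables, as in [11]. With a fixed gain it is an edge-wise Peaceman–Rachford step [12, 13]. Gains that grow with the iteration count are known to accelerate strongly monotone problems [14, 15]. Applied to (1) with an exponential weight, those results give $O(1/n)$ bounds in $L^2$ over time. The gain $k/t$ used here gives the pointwise bound with its sharp constant. Our lower bound combines the span model of distributed optimization [16, 17] with the domain-of-dependence argument of [18].

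**Notations, Assumptions.** The state lies in a real Hilbert space with norm $|\cdot|$. For $\mathbf y=(y_1,\dots,y_N)$ we write $\|\mathbf y\|^2=\frac1N\sum_i|y_i|^2$, with the corresponding inner product, and $\mathbf 1y=(y,\dots,y)$.

**A1 (Network).** There are $N\ge2$ agents on a connected graph. The matrix $W$ is symmetric and nonnegative, its rows sum to one, and $W_{ij}=0$ unless $i=j$ or $i,j$ are neighbors. Its second largest eigenvalue is $1-\gamma$, with $0<\gamma\le2$.

For two agents we take $W_{12}=W_{21}=1$, so that $\gamma=2$.

**A2 (Dissipativity).** Each $F_i$ is continuous and satisfies $\langle F_i(t,y)-F_i(t,y'),y-y'\rangle\ge0$. It is Lipschitz in $y$, uniformly in $t$.

The Lipschitz constant only ensures that solutions exist. It enters none of our bounds.

Along the exact solution, define the *forces* $f_i(t)=F_i(t,x(t))$ and the *imbalances* $g_i=f_i+\dot x$. Then

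$$\sum_i g_i=0,\qquad \|\mathbf f\|^2=\|\mathbf g\|^2+|\dot x|^2.\tag{2}$$

**Definition 1 (Decoupled method).** Consider a linear problem $F_i(t,y)=A_iy$. Let $V_i^0$ be the smallest closed $A_i$-invariant subspace containing $x_0$. Let $V_i^k$ be the smallest closed $A_i$-invariant subspace containing $V_j^{k-1}$ for $j=i$ and for all neighbors $j$ of $i$. A method is *decoupled with $n$ rounds* if, on every such problem, the output of agent $i$ lies in $V_i^n$.

Between rounds, an agent may use any number of explicit steps, implicit solves and exact forced flows of its own operator. It may send any number of vectors. All scalar coefficients may be chosen adaptively, even with full knowledge of the problem. The definition therefore includes alternating direction, multistep, multirate, extrapolation and deferred correction methods built from these operations. A sequential splitting method is the case of a complete graph, with one round for each change of operator.

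**Definition 2 (Stiff order).** A family of decoupled methods, the $n$th of which uses $O(n)$ rounds, has *stiff order $p$* if there are $m$ and $C$ such that its error at time $T$ is at most

$$C\,n^{-p}\max_{j\le m}\,\sup_t\big(|x^{(j)}(t)|+\|\mathbf f^{(j)}(t)\|\big)$$

on every problem satisfying A2 with $\mathbf f\in C^m$. The constant $C$ may depend on $T$ and on the network.

This is B-convergence, with derivatives of each separate force also allowed in the bound.

## 2 Continuous-time System

We first let the local loops run in continuous time and sample only the consensus loop. This corresponds to Case I of [1].

### 2.1 System Description

The agents make passes $k=0,\dots,n$ over $[0,T]$ and communicate between passes. Agent $i$ stores a trajectory $a_{ij}^k(\cdot)$ for each $j$ with $W_{ij}>0$. These trajectories take the place of the held signal in [1]. For such edge arrays, define

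$$\|a\|_W^2=\frac1N\sum_{i,j}W_{ij}|a_{ij}|^2,\qquad (Pa)_i=\sum_jW_{ij}a_{ij},\qquad G_c(a,\mathbf y)_{ij}=c\,y_j-a_{ji}.$$

Convexity gives $\|Pa\|\le\|a\|_W$. A single vector added to an edge array is added to every entry.

Starting from $a^0=0$, the system is

$$\text{LCFL:}\qquad \dot x_i^k=-F_i(t,x_i^k)+(Pa^k)_i-\frac kt\,(x_i^k-x_0),\qquad x_i^k(0)=x_0,\tag{3}$$

$$\text{GCFL:}\qquad a^{k+1}(t)=G_{(2k+1)/t}\big(a^k(t),\ \mathbf x^k(t)-\mathbf 1x_0\big).\tag{4}$$

After $n$ rounds, the output is

$$\hat{\mathbf x}(t)=\sum_{k=0}^n\frac{2k+1}{(n+1)^2}\,\mathbf x^k(t).\tag{5}$$

### 2.2 Global Consensus Feedback Loop

The map $G_c$ is linear in $(a,\mathbf y)$ and has two further properties.

**P1 (Energy balance).** For all $a$ and $\mathbf y$,
$$\|a\|_W^2-\|G_c(a,\mathbf y)\|_W^2=2c\langle Pa,\mathbf y\rangle-c^2\|\mathbf y\|^2.$$

**P2 (Persistence).** If $q_{ij}=-q_{ji}$, then $G_{b+b'}(q+by,\mathbf 1y)=q+b'y$.

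P1 follows by expanding the square and using the symmetry and row sums of $W$. P2 follows by substitution. It says that, at consensus, the loop retains any antisymmetric signal.

The signal we need it to retain is the imbalance. For $\sum_ig_i=0$, put $\mathbf p=(I-W)^\dagger\mathbf g$ and $(\Gamma\mathbf g)_{ij}=p_i-p_j$. This array is antisymmetric, and

$$P\Gamma\mathbf g=\mathbf g,\qquad \|\Gamma\mathbf g\|_W^2=2\langle\mathbf p,(I-W)\mathbf p\rangle\le\frac2\gamma\|\mathbf g\|^2.\tag{6}$$

### 2.3 The Local Computation Feedback Loop

The singular gain in (3) causes no difficulty. If $a^k$ is continuous, then (3) is equivalent to

$$x_i^k(t)-x_0=\int_0^t(s/t)^k\big[(Pa^k)_i(s)-F_i(s,x_i^k(s))\big]\,ds.$$

The kernel is bounded by one, so Picard iteration gives a unique continuous solution. Moreover, $(x_i^k-x_0)/t$ extends continuously to $t=0$, so $a^{k+1}$ is continuous. For linear problems the Picard iterates stay in $V_i^k$. Hence (3)–(5) is decoupled with $n$ rounds.

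Define the errors

$$\mathbf e^k=\mathbf x^k-\mathbf 1x,\qquad \alpha^k=a^k-\Gamma\mathbf g-\frac kt(x-x_0).$$

Subtracting $\dot x=-F_i(t,x)+g_i$ from (3) and using (6), we get

$$\dot e_i^k=-\big(F_i(t,x_i^k)-F_i(t,x)\big)+(P\alpha^k)_i-\frac kt e_i^k.$$

Monotonicity then gives the only property of the local loops that we need.

**P3 (Passivity).** For $t>0$,
$$\langle P\alpha^k,\mathbf e^k\rangle\ge\langle\dot{\mathbf e}^k,\mathbf e^k\rangle+\frac kt\|\mathbf e^k\|^2.$$

### 2.4 Convergence Properties

We use an energy function that combines all passes:

$$\mathcal E(t)=\frac1t\sum_{k=0}^n(2k+1)\|\mathbf e^k(t)\|^2.$$

**Theorem 1.** *Under A1–A2, for every $n\ge0$ and $t\in[0,T]$,*

$$\|\hat{\mathbf x}(t)-\mathbf 1x(t)\|\le\frac1{n+1}\left(\frac{2t}\gamma\int_0^t\|\mathbf g(s)\|^2ds\right)^{1/2}.$$

*In particular, if $\|\mathbf g\|\le\zeta$, the error is at most $\sqrt{2/\gamma}\,\zeta t/(n+1)$.*

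*Proof.* Apply P2 with $q=\Gamma\mathbf g$, $y=x-x_0$, $b=k/t$ and $b'=(k+1)/t$. By linearity,
$$\alpha^{k+1}=G_{(2k+1)/t}(\alpha^k,\mathbf e^k).$$
Then P1 and P3 give

$$\|\alpha^k\|_W^2-\|\alpha^{k+1}\|_W^2\ \ge\ \frac{2k+1}t\Big(2\langle\dot{\mathbf e}^k,\mathbf e^k\rangle-\frac1t\|\mathbf e^k\|^2\Big).\tag{7}$$

The right hand side equals $(2k+1)\frac d{dt}\big(\|\mathbf e^k\|^2/t\big)$. Summing over $k$ and using $\alpha^0=-\Gamma\mathbf g$, we obtain

$$\dot{\mathcal E}\le\|\alpha^0\|_W^2\le\frac2\gamma\|\mathbf g\|^2.$$

Since $\mathbf e^k(t)=O(t)$, we have $\mathcal E(0+)=0$. The weights in (5) sum to one, so convexity gives $\|\hat{\mathbf x}-\mathbf 1x\|^2\le t\,\mathcal E(t)/(n+1)^2$. Integrating the bound on $\dot{\mathcal E}$ completes the proof. ∎

### 2.5 Summary

Theorem 1 gives an accuracy of order $1/n$ regardless of stiffness. Two questions remain.

**(i)** Does this accuracy survive when the local loops are also sampled?

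**(ii)** Can another design do better, perhaps by exploiting smoothness?

Section 3 treats the first question and Section 4 the second.

## 3 System Discretization

### 3.1 Integrators as Multi-Rate Systems

Let $\tau_g$ be the simulated time between two rounds, and let $\tau_\ell$ be the local step. We use the case labels of [1].

| Case | Sampling intervals | Message | Integrator | Result |
|---|---|---|---|---|
| I | $\tau_g=T,\ \tau_\ell=0$ | trajectory | dynamic iteration | Theorem 1 |
| IV | $\tau_g=T>\tau_\ell>0$ | sampled trajectory | discrete dynamic iteration | Theorem 2 |
| III | $\tau_g=\tau_\ell=h$ | one vector | time-stepping splitting | Theorem 3 |

**Case IV.** Fix a mesh $0=t_0<t_1<\cdots$ with steps $\tau_m=t_m-t_{m-1}$. Impose (3)–(5) at each $t_m$, $m\ge1$, with the derivative replaced by a backward difference.

**Case III.** Let $h=T/n$, $t_k=kh$ and $b=2/h$. The agents make a single pass with constant gain. Starting from $a^0=0$,

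$$F_i(t_k,x_i^k)+b\,(x_i^k-x_0)=(Pa^k)_i,\qquad a^{k+1}=G_{2b}(a^k,\mathbf x^k-\mathbf 1x_0).\tag{8}$$

This is a network form of the Peaceman–Rachford method. In both cases, monotonicity ensures that each local equation has a unique solution.

### 3.2 Convergence of Discretized Systems

The proofs for this subsection are in Appendix A.

**Theorem 2 (Case IV).** *Assume A1–A2. Let $x_m$ be the unsplit backward Euler solution of (1), and put $g_{i,m}=F_i(t_m,x_m)-\frac1N\sum_jF_j(t_m,x_m)$. On every mesh,*

$$\|\hat{\mathbf x}(t_m)-\mathbf 1x_m\|\le\frac1{n+1}\Big(\frac{2t_m}\gamma\sum_{l=1}^m\tau_l\|\mathbf g_l\|^2\Big)^{1/2}.$$

Thus the two sampling rates can be chosen independently. The local mesh sets the discretization error, and the number of rounds sets the error due to decoupling.

**Theorem 3 (Case III).** *Assume A1–A2 and $\mathbf f\in C^1$. Then (8) satisfies*

$$\|\mathbf x^k-\mathbf 1x(t_k)\|\le\frac h{\sqrt{2\gamma}}\Big(\|\mathbf f(0)\|+\int_0^{t_k}\|\dot{\mathbf f}(s)\|\,ds\Big).$$

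For two agents this is a first-order estimate of the kind proved in [5]. We include it to show that stiff order one is attained on every network, with one vector per message.

## 4 Application of the Framework

We now turn to question (ii). Local work is free in Definition 1, so a lower bound in that model applies to all the sampling patterns above.

### 4.1 The Optimal Accuracy of Decoupled Methods

Choose real numbers $\phi_i$, not all zero, with $\sum_i\phi_i=0$ and $|\phi_i-\phi_j|\le1$ on every edge. Put $\sigma^2=\frac1N\sum_i\phi_i^2$. The largest possible $\sigma^2$ is the spread constant of the graph [19].

**Theorem 4.** *Let $\zeta,T>0$.*

**1)** *For each $\eta\in(0,\frac12)$ there are constants $c_0=1,c_1,c_2,\dots$, depending only on $\eta$, with the following property. For all large $n$, there is a linear problem with bounded skew-adjoint $A_i$ such that*

$$|x(t)|\le\zeta T,\qquad \|\mathbf f^{(j)}(t)\|\le c_j\,\zeta\,T^{-j}\quad\text{for all }j\ge0,\ t\in[0,T],\tag{9}$$

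*and, for every agent $i$,*

$$\operatorname{dist}\big(x(T),V_i^n\big)\ge(1-2\eta)\,\frac{2\sigma\zeta T}n.$$

**2)** *Suppose the multiset $\{\phi_i\}$ is symmetric about zero. For all large $n$, there is a linear problem with bounded, self-adjoint, positive semidefinite $A_i$ that satisfies (9) and*

$$\operatorname{dist}\big(x(T),V_i^n\big)\ge c\,\frac{\sigma\zeta T}n\quad\text{for every }i.$$

*Here $c>0$ and the $c_j$ are universal, with $c_0=1$.*

The proof is in Appendix B. Since $|x^{(j+1)}|\le\|\mathbf f^{(j)}\|$, the bounds (9) control every quantity in Definition 2, uniformly in $n$. Together with Theorem 3, this answers the first question of the introduction.

**Corollary 1.** *On every connected network with $N\ge2$, the highest stiff order of a decoupled method is exactly one. For two agents, this remains true if only linear autonomous problems with self-adjoint positive semidefinite operators are considered.*

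For the second question, let $\mathcal R_n$ be the infimum, over decoupled methods with $n$ rounds, of the worst error $\|\hat{\mathbf x}(T)-\mathbf 1x(T)\|$ among problems satisfying A2 and $\|\mathbf g\|\le\zeta$. By (2), Theorems 1 and 4 give the following.

**Corollary 2.**

$$2\sigma\le\liminf_{n\to\infty}\frac{n\mathcal R_n}{\zeta T}\le\limsup_{n\to\infty}\frac{n\mathcal R_n}{\zeta T}\le\sqrt{\frac2\gamma}.$$

We evaluate the two sides on three networks.

- **Two agents.** Take $\phi=(\frac12,-\frac12)$ and $\gamma=2$. Then $\mathcal R_n=(1+o(1))\,\zeta T/n$.
- **The $d$-dimensional hypercube.** The centered Hamming weight has $\sigma=\sqrt d/2$, and the simple random walk has $\gamma=2/d$. Then $\mathcal R_n=(1+o(1))\sqrt d\,\zeta T/n$.
- **The path with $N$ agents.** The centered position gives $2\sigma=\sqrt{(N^2-1)/3}$. Weights $\frac12$ on the edges and on two end loops give $\sqrt{2/\gamma}=1/\sin(\pi/2N)$. The ratio tends to $2\sqrt3/\pi\approx1.10$.

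On other graphs the two constants can be far apart, and we do not claim that either is sharp.

*Remark 1.* The hard problem depends on $n$, as is usual for uniform bounds. A single problem also exhibits the barrier if unbounded operators are allowed. Take the orthogonal sum of the problems for $n=2^j$, $j\ge j_0$, with initial values scaled by $1/j$. Every time derivative of the forces is bounded, and the block with $2^{j-1}<n\le2^j$ forces an error $\Omega(1/(n\log n))$.

*Remark 2.* Corollary 1 is consistent with [4, 6, 7, 8], which use further structure of the operators. It shows that some such structure is necessary: dissipativity and temporal smoothness are not enough, whatever the stage order.

### 4.2 Fixed-Step Methods: A Case Study

The constants $c_j$ in (9) grow with $j$, and they must. Suppose all derivatives of the solution of a linear two-agent problem are bounded by one. Then the Taylor polynomial of degree $n$ uses $n$ rounds and has error at most $T^{n+1}/(n+1)!$. That method is explicit, and hence unstable on stiff problems. We show that stable fixed-step methods gain nothing from such smoothness.

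Consider two agents and a recursion on $r$ stored vectors,

$$\xi^{k+1}=R(hA_1,hA_2)\,\xi^k,\qquad x^k=C\xi^k.\tag{10}$$

Each block of $R$ is a fixed finite linear combination of finite products of factors $\varphi(hA_1)$ and $\varphi(hA_2)$. Each scalar function $\varphi$ is holomorphic near the closed right half-plane and polynomially bounded on it. This covers explicit steps, implicit steps and forward flows. The starting value $\xi^0$ and the linear map $C$ may depend arbitrarily on $h$ and on the problem.

Call (10) *A-stable* if $R(X,Y)$ has spectral radius at most one for all complex $2\times2$ matrices $X,Y$ with positive semidefinite Hermitian parts.

**Theorem 5.** *For every A-stable method (10) there is $c>0$ with the following property. For all small $h$, there is a real $2\times2$ linear problem satisfying A2 such that $x,f_1,f_2$ and all their derivatives are bounded by one on $[0,1]$, and*

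$$\max_{kh\le1}|x^k-x(kh)|\ge c\,h.$$

The proof is in Appendix C. It shows that when two stiff forces nearly cancel, a stable method cannot reproduce the slow decay that remains.

## 5 Conclusion

We have treated splitting methods and dynamic iteration as sampling patterns of one double-feedback system. Their worst-case accuracy on dissipative problems is determined by the number of exchanges and by the imbalance of the forces. The optimal stiff order is one. For two operators the optimal error is asymptotic to $\zeta T/n$, and the iteration (3)–(5) attains it. The sharp constant for self-adjoint problems is left for future work.

## Appendix A. Proofs of Section 3

### A.1 Proof of Theorem 2

Define $\mathbf e_m^k$ and $\alpha_m^k$ as in Section 2.3, with $x_m$ and $\mathbf g_m$ in place of $x$ and $\mathbf g$. Then P3 and (7) hold at $t_m$, with $\dot{\mathbf e}^k$ replaced by $(\mathbf e_m^k-\mathbf e_{m-1}^k)/\tau_m$.

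Drop the index $k$ and put $\theta=t_{m-1}/t_m=1-\tau_m/t_m$. For $m\ge2$,

$$\begin{aligned}
\frac{\tau_m}{t_m}\Big(\frac2{\tau_m}\langle\mathbf e_m-\mathbf e_{m-1},\mathbf e_m\rangle-\frac{\|\mathbf e_m\|^2}{t_m}\Big)
&=\frac{(1+\theta)\|\mathbf e_m\|^2-2\langle\mathbf e_m,\mathbf e_{m-1}\rangle}{t_m}\\
&\ge\frac{\|\mathbf e_m\|^2}{t_m}-\frac{\|\mathbf e_{m-1}\|^2}{t_{m-1}},
\end{aligned}$$

where we used $2\langle\mathbf e_m,\mathbf e_{m-1}\rangle\le\theta\|\mathbf e_m\|^2+\theta^{-1}\|\mathbf e_{m-1}\|^2$. For $m=1$ we have $\mathbf e_0=0$, and the left hand side equals $\|\mathbf e_1\|^2/t_1$.

Multiplying (7) by $\tau_m$ and summing over $k$ therefore gives

$$\mathcal E(t_m)-\mathcal E(t_{m-1})\le\frac2\gamma\,\tau_m\|\mathbf g_m\|^2,\qquad \mathcal E(t_0):=0.$$

Sum over $m$ and use convexity as in Theorem 1. ∎

### A.2 Proof of Theorem 3

Let $a^*(t)=\Gamma\mathbf g-\dot x+b(x-x_0)$, so that $(Pa^*)_i=f_i+b(x-x_0)$. Put $\alpha^k=a^k-a^*(t_k)$ and $\mathbf e^k=\mathbf x^k-\mathbf 1x(t_k)$.

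By (8) and monotonicity, $\langle P\alpha^k,\mathbf e^k\rangle\ge b\|\mathbf e^k\|^2$. The Cauchy–Schwarz inequality and P1 give

$$\|\mathbf e^k\|\le\frac h2\|\alpha^k\|_W,\qquad \|G_{2b}(\alpha^k,\mathbf e^k)\|_W\le\|\alpha^k\|_W.\tag{11}$$

Direct substitution shows that $G_{2b}(a^*,\mathbf 1(x-x_0))=\Gamma\mathbf g+\dot x+b(x-x_0)$. An integration by parts then yields

$$\alpha^{k+1}=G_{2b}(\alpha^k,\mathbf e^k)-\int_{t_k}^{t_{k+1}}\big(\Gamma\dot{\mathbf g}(s)-\theta(s)\ddot x(s)\big)\,ds,$$

where $\theta(s)=b(s-t_k)-1\in[-1,1]$.

Antisymmetric arrays are orthogonal to constant arrays. By (6), the identity (2) for the derivatives, and $\gamma\le2$, the integrand has norm at most $\sqrt{2/\gamma}\,\|\dot{\mathbf f}(s)\|$. In the same way, $\|\alpha^0\|_W\le\sqrt{2/\gamma}\,\|\mathbf f(0)\|$. Summing over the steps and applying (11) proves the theorem. ∎

## Appendix B. Proof of Theorem 4

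We may take $\zeta=T=1$. The general case follows on replacing $A_i$ by $A_i/T$ and $x_0$ by $\zeta Tx_0$.

The state is a pair $(u,v)\in L^2(\mathbb R)^2$. Let $S_a$ be the shift $(S_av)(s)=v(s+a)$. Fix a smooth function $\psi\ge0$ of unit norm, supported in $[-\eta,0]$. Put

$$\Phi=\max_i|\phi_i|,\qquad \varepsilon=\frac{1-\eta}{\Phi+n/2},\qquad x_0=\frac\beta{\sqrt2}(\psi,\psi),$$

where $\beta>0$ is chosen below. For parts 1) and 2), respectively, we use

$$A_i=\frac{\phi_i}{\varepsilon\sigma^2}\begin{pmatrix}0&S_{\varepsilon\phi_i}\\-S_{-\varepsilon\phi_i}&0\end{pmatrix},\qquad
A_i=\frac1{\varepsilon^2\sigma^2}\begin{pmatrix}I&-S_{\varepsilon\phi_i}\\-S_{-\varepsilon\phi_i}&I\end{pmatrix}.\tag{12}$$

The first operator is skew-adjoint. The second is self-adjoint, with quadratic form $|u-S_{\varepsilon\phi_i}v|^2/(\varepsilon\sigma)^2$. Write $H=\frac1N\sum_iA_i$.

**Step 1: what the agents can reach.** Let $r_k=\varepsilon(\Phi+k)/2$. Let $Y_i^k$ be the closed subspace of pairs with

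$$\operatorname{supp}u\subset(-\infty,\ r_k-\varepsilon\phi_i/2],\qquad \operatorname{supp}v\subset(-\infty,\ r_k+\varepsilon\phi_i/2].$$

It contains $x_0$ and is invariant under both operators in (12). If $j=i$ or $j$ is a neighbor of $i$, then $|\phi_i-\phi_j|\le1$ gives $Y_j^{k-1}\subset Y_i^k$. By induction, $V_i^k\subset Y_i^k$.

Since $r_n+\varepsilon\Phi/2=1-\eta$, every element of $V_i^n$ vanishes on $(1-\eta,\infty)$. Hence

$$\operatorname{dist}\big(x(1),V_i^n\big)\ge|x(1)|_{L^2(1-\eta,\infty)^2}.\tag{13}$$

**Step 2: the skew-adjoint case.** Because $\sum_i\phi_i=0$, the Fourier symbol of $H$ is

$$\begin{pmatrix}0&m(\xi)\\-\overline{m(\xi)}&0\end{pmatrix},\qquad m(\xi)=\frac1{N\varepsilon\sigma^2}\sum_i\phi_i\big(e^{\mathrm i\varepsilon\phi_i\xi}-1\big).$$

We have $|m(\xi)|\le|\xi|$, and $m(\xi)\to\mathrm i\xi$ as $n\to\infty$.

For every $y$, we have $\frac1N\sum_i|A_iy|^2=|y|^2/(\varepsilon\sigma)^2$. Choose $\beta=\varepsilon\sigma$. Since $e^{-tH}$ is unitary,

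$$\|\mathbf f^{(j)}(t)\|=\frac{|H^jx_0|}{\varepsilon\sigma}\le|\psi^{(j)}|=:c_j,\qquad |x(t)|=\beta.$$

This proves (9) for large $n$.

The symbol of $e^{-H}$ is unitary, and its action on the vector $(1,1)$ converges pointwise to multiplication by $e^{-\mathrm i\xi}$. By dominated convergence,

$$x(1)/\beta\ \longrightarrow\ \frac1{\sqrt2}\big(\psi(\cdot-1),\psi(\cdot-1)\big)\quad\text{in }L^2.$$

The limit has unit norm and is supported in $[1-\eta,1]$. The right hand side of (13) is therefore $(1-o(1))\,\varepsilon\sigma$. Since $n\varepsilon\to2(1-\eta)$, part 1) follows.

**Step 3: the self-adjoint case.** Take $\eta=\frac14$. By the symmetry of $\{\phi_i\}$, the operator $H$ preserves pairs of the form $(w,w)/\sqrt2$. It acts on $w$ with symbol

$$\lambda(\xi)=\frac1{N\varepsilon^2\sigma^2}\sum_i\big(1-\cos(\varepsilon\phi_i\xi)\big).$$

Here $0\le\lambda(\xi)\le\xi^2/2$, and $\lambda(\xi)\to\xi^2/2$. On such pairs,

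$$\Big|A_i\frac{(w,w)}{\sqrt2}\Big|=\frac{|w-S_{\varepsilon\phi_i}w|}{\varepsilon^2\sigma^2}\le\frac{|\phi_i|\,|w'|}{\varepsilon\sigma^2}.$$

With $\beta=\varepsilon\sigma/|\psi'|$, this gives (9) for large $n$, with $c_j=2^{-j}|\psi^{(2j+1)}|/|\psi'|$.

Write $x(1)=(w,w)/\sqrt2$. By dominated convergence, $w/\beta$ tends in $L^2$ to the convolution of $\psi$ with the standard Gaussian density. That function is positive everywhere. So the right hand side of (13) is at least a universal positive multiple of $\beta$ for large $n$, which proves part 2). ∎

## Appendix C. Proof of Theorem 5

We first bound how quickly a root of a stable polynomial can leave the unit circle.

**Lemma 1.** *Let $q(z,\delta)$ be monic of degree $d$ in $z$. Suppose its coefficients are holomorphic near the disc $|\delta|\le\rho$, and their moduli sum to at most $M$ on that disc. Suppose all roots satisfy $|z|\le1$ when $|\delta|\le\rho$ and $\operatorname{Re}\delta\ge0$. Then every root branch tending to a point $z_0$ with $|z_0|=1$ has the form*

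$$z(\delta)=z_0\big(1-\lambda\delta+o(\delta)\big),\qquad 0\le\lambda\le\frac{4\log M}\rho.$$

*Proof.* **Step 1.** A nonconstant branch has a Puiseux expansion $z_0(1+c\delta^a+\cdots)$ with $c\ne0$ and rational $a>0$. Every determination of the expansion is a root. So $\operatorname{Re}(c\delta^a)\le0$ for every determination, whenever $|\arg\delta|<\pi/2$.

If $a$ were not an integer, the determinations of $c\delta^a$ would sum to zero. Their real parts would then vanish on an open sector, which is impossible. Thus $a$ is an integer, and $a=1$ forces $c$ to be real and negative. This gives the stated form with $\lambda\ge0$.

Let $\Lambda$ be the sum of these $\lambda$ over the $\ell$ roots tending to $z_0$. Their Weierstrass polynomial is $\sum_jQ_j(\delta)(z-z_0)^{\ell-j}$, where $Q_0=1$, $Q_j=O(\delta^j)$ and $Q_1'(0)=z_0\Lambda$. Consequently

$$\Psi(z):=\frac{\partial_\delta q(z,0)}{q(z,0)}=\frac{z_0\Lambda}{z-z_0}+O(1)\qquad(z\to z_0).\tag{14}$$

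**Step 2.** We use an argument of Landau (see [20, §3.9]). Fix $|z|>1$. Write $q(z,\cdot)=B\,\tilde q$, where $B$ is the Blaschke product of its zeros in $|\delta|<\rho$.

Each such zero $\delta_0$ has negative real part. It contributes $-\bar\delta_0\,(|\delta_0|^{-2}-\rho^{-2})$ to $B'(0)/B(0)$, so $\operatorname{Re}\big(B'(0)/B(0)\big)\ge0$.

The function $\log(M|z|^d/|\tilde q|)$ is nonnegative and harmonic in the disc. By Harnack's inequality, its gradient at $0$ is at most $2/\rho$ times its value there. Since $|\tilde q(0)|\ge|q(z,0)|$, we obtain

$$U(z):=\operatorname{Re}\Psi(z)+\frac2\rho\log\frac{M|z|^d}{|q(z,0)|}\ \ge\ 0.$$

**Step 3.** The function $U$ is harmonic for $|z|>1$ and at infinity. Since $q$ is monic, $U(\infty)=2\rho^{-1}\log M$. Harnack's inequality gives

$$U(sz_0)\le\frac{s+1}{s-1}\,U(\infty)\qquad(s>1).$$

Multiply by $s-1$ and let $s\downarrow1$. By (14), $\Lambda\le4\rho^{-1}\log M$. ∎

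*Proof of Theorem 5.* Let

$$K=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\qquad q(z,\delta)=\det\big(zI-R(\omega K+2\delta I,\ \omega K^{\mathsf T})\big),\qquad d=2r.$$

The matrices $K$ and $K^{\mathsf T}$ have positive semidefinite symmetric part and distinct eigenvalues $e^{\pm\mathrm i\pi/3}$. For $|\delta|\le\rho:=\omega/8$, both arguments of $R$ have fixed eigenvectors, and their eigenvalues lie in the right half-plane with modulus at most $2\omega$.

Lemma 1 therefore applies, with $M$ bounded by a polynomial in $\omega$. Fix $\omega$ so large that $4\rho^{-1}\log M\le\frac12$.

For $h\le\omega/2$, take

$$A_1=\frac\omega hK+2I,\qquad A_2=\frac\omega hK^{\mathsf T},\qquad x_0=\beta\begin{pmatrix}1\\0\end{pmatrix},\qquad\beta=\frac h{2\omega}.$$

Then $x(t)=e^{-t}x_0$. The functions $x,f_1,f_2$ and all their derivatives are bounded by $\beta(\omega/h+2)\le1$. The characteristic polynomial of $R(hA_1,hA_2)$ is $q(\cdot,h)$. Denote its roots by $z_1,\dots,z_d$.

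Put $m=\lfloor1/(dh)\rfloor$ and

$$p(w)=\prod_{l=1}^d(w-z_l^m)=\sum_{j=0}^dp_jw^j.$$

Stability gives $\sum_j|p_j|\le2^d$. The Cayley–Hamilton theorem for $R^m$ gives $\sum_jp_jx^{jm}=0$. Therefore

$$\beta\,|p(e^{-mh})|=\Big|\sum_{j=0}^dp_j\big(x(jmh)-x^{jm}\big)\Big|\le2^d\max_{kh\le1}|x^k-x(kh)|.$$

As $h\to0$, we have $e^{-mh}\to e^{-1/d}$. If $z_l$ tends to a point inside the unit disc, then $|z_l|^m\to0$. Otherwise Lemma 1 gives $|z_l|^m\to e^{-\lambda/d}\ge e^{-1/(2d)}$. In both cases $|e^{-mh}-z_l^m|$ stays bounded away from zero, and hence so does $|p(e^{-mh})|$. Since $\beta=h/(2\omega)$, the theorem follows. ∎
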